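# A Sharp Limit on the Speed-up of Gradient Descent based Adversarial Training for Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training is designed for robustness, but it can also fit clean data faster than clean training does. For linear classifiers on separable data, Li, Fang, Xu and Zhao (2019) showed that $T$ iterations with a tuned perturbation radius reduce the clean risk to $\exp(-\tilde\Omega(\sqrt T))$. They asked whether their results extend to wide nonlinear networks. We determine how much of this speed-up survives. For the neural tangent kernel of a ReLU network of any depth, and for almost every dataset on the sphere $\mathbb S^d$, we prove that no radius up to half the distance between the classes brings the clean risk below $\exp(-O(T^{1/3}))$. This limit is attained, with no logarithmic gap, on an open set of datasets in every dimension $d\ge3$. On the same datasets, smooth activations attain $\exp(-\Theta(\sqrt T))$. The lower bound rests on a weighted energy inequality for ReLU kernels.

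## 1 Introduction

Adversarial training fits a model to worst-case perturbations of its training samples (Madry et al., 2018). Its simplest form, gradient descent based adversarial training (GDAT), alternates between computing these perturbations and taking one gradient step.

Li et al. (2019) found that the perturbations can also accelerate training. On separable data, gradient descent reduces the risk of a linear classifier at the rate $1/T$ (Soudry et al., 2018). If the radius of $\ell_2$ perturbations is tuned to lie just below the margin, GDAT reduces the same *clean* risk to $\exp(-\Omega(\sqrt T/\log T))$. Li et al. also observed a speed-up on neural networks. They left open both its explanation and the extension of their theory to wide networks.

A wide network is linear in its parameters, so one might expect the linear theory to carry over. However, it is not linear in its input. For a linear classifier, the clean margin exceeds the robust margin by exactly the radius times the parameter norm, and the speed-up follows from this identity. A network has no such identity. This leads to the following question.

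> ***How much can adversarial perturbations accelerate the training of a wide network? Does the answer depend on the activation function?***

**Main Contributions.** We study GDAT with a small constant stepsize in the infinite-width limit.

- For ReLU networks of any depth, the clean risk after $T$ iterations is at least $\exp(-CT^{1/3})$ (Theorem 1). This holds for almost every dataset, and uniformly over all radii for which the perturbed data remain separable. Thus the linear rate does not extend to wide ReLU networks, even in the best generic case.
- The exponent $1/3$ is exact. For $d\ge3$, a radius within order $T^{-2/3}$ of the critical one attains it on an open set of datasets. On the same datasets, one-hidden-layer tanh and softplus networks attain the exponent $1/2$, which is optimal for them (Theorem 2 and Proposition 2).
- Both ReLU bounds hold for sufficiently wide finite networks with one hidden layer (Corollary 1).

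**Paper Organization.** Section 2 describes the model and related work. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\mathbb S^d\subset\mathbb R^{d+1}$ for the unit sphere, and $\angle(x,x')$ for its geodesic distance. A kernel $k$ has reproducing kernel Hilbert space $\mathcal H$ with norm $\|\cdot\|$, and $k_x=k(x,\cdot)$. A finite signed measure $\mu$ has total variation measure $|\mu|$ and potential $K\mu=\int k_x\,d\mu(x)$, so that $\langle K\mu,f\rangle=\int f\,d\mu$ for $f\in\mathcal H$. Constants $C$ may change from line to line. They depend only on the kernel, the dataset and the loss, and never on the radius, the stepsize or the number of iterations.

## 2 Background

Let $\mathcal S=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb S^d\times\{\pm1\}$ contain both labels. An $\ell_2$ ball around $x_i$ meets the sphere in a cap, which we parametrize by its angular radius:
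$$B_i(c)=\{x\in\mathbb S^d:\angle(x,x_i)\le c\}.$$
The loss $\ell(m)$ is either logistic, $\log(1+e^{-m})$, or exponential, $e^{-m}$. Define the robust margins and their weights by
$$m_i(f)=\min_{x\in B_i(c)}y_if(x),\qquad a_i(f)=-\ell'(m_i(f))>0.$$
The clean and adversarial risks are
$$\mathcal L(f)=\frac1n\sum_{i=1}^n\ell(y_if(x_i)),\qquad \mathcal L_{\rm adv}(f)=\frac1n\sum_{i=1}^n\ell(m_i(f)).$$

At infinite width, a gradient step on a network becomes a gradient step in the space $\mathcal H$ of its neural tangent kernel (NTK; Jacot et al., 2018). All our kernels have the form
$$k(x,x')=\kappa(\langle x,x'\rangle),\qquad \kappa(u)=\sum_{j\ge0}b_ju^j,\qquad b_j\ge0,\quad 0<\kappa(1)<\infty .$$
To include a bias, we feed the network $\bar x=(x,1)/\sqrt2$, as in Li and Telgarsky (2023). Then $\langle\bar x,\bar x'\rangle=\omega:=(1+u)/2$. A fully connected ReLU network with $H\ge1$ hidden layers has NTK $\kappa=\Theta_H$, where (see Chen and Xu, 2021)
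$$\Sigma_0=\Theta_0=\omega,\qquad \Sigma_l=\kappa_1(\Sigma_{l-1}),\qquad \Theta_l=\Sigma_l+\Theta_{l-1}\,\kappa_0(\Sigma_{l-1}).\tag{1}$$
Here $\kappa_0(\cos\vartheta)=1-\vartheta/\pi$ and $\kappa_1(\cos\vartheta)=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi$.

> **Algorithm 1: GDAT in the kernel regime.**
> Given a radius $c$ and a stepsize $\eta$, set $f^0=0$. For $t=0,\dots,T-1$:
> 1. For each $i$, choose any $\xi_i^t\in\arg\min_{x\in B_i(c)}y_if^t(x)$.
> 2. Set $w^t=\frac1n\sum_i a_i(f^t)\,y_i\,k_{\xi_i^t}$ and $f^{t+1}=f^t+\eta w^t$.

Our results hold for every way of breaking ties in Step 1. For the logistic loss they cover all runs. For the exponential loss they cover the *stable* runs, meaning those with $\mathcal L_{\rm adv}(f^t)\le2$ for all $t\le T$. Proposition 2 gives a stepsize condition that ensures stability. Set $\Lambda=1$ for the logistic loss and $\Lambda=2n$ for the exponential loss. Throughout, we assume
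$$\eta\le\frac1{6\Lambda\kappa(1)},\qquad \tau:=\eta T\ge1 .$$

Several works sharpen the linear theory. Charles et al. (2019) show that GDAT reaches a prescribed margin in polynomial time. Wang et al. (2023) obtain faster margin rates from normalized and accelerated updates. Feng and Paudice (2026) give a tight directional rate for $\ell_\infty$ perturbations of fixed radius and any constant stepsize. Beyond linear classifiers, Lyu and Zhu (2022) study the limit directions of deep linear and homogeneous networks. Gao et al. (2019), Zhang et al. (2020) and Li and Telgarsky (2023) bound the *adversarial* risk of wide networks. We know of no earlier work that identifies the speed-up of the clean risk for a nonlinear model.

We borrow two ideas. The analysis of the NTK through its Maclaurin coefficients follows Chen and Xu (2021). The use of an energy form that stays positive under a power weight comes from the work of Mayboroda and Maz'ya (2014) on polyharmonic equations. We prove the kernel inequality that we need directly.

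## 3 Theoretical Results

We distinguish two classes of kernels.

**Definition 1.** A kernel is *ReLU-type* if $b_j>0$ for all $j\ge0$ and $b_j=Aj^{-3/2}+O(j^{-5/2})$ for some $A>0$. It is *smooth* if $\sum_j jb_j<\infty$. A kernel of either class is *increasing* if $\inf_{u\in(-1,1)}\kappa'(u)>0$.

**Proposition 1.** *The kernels $\Theta_H$, for all $H\ge1$, and the kernel $\omega\kappa_0(\omega)/2$ are ReLU-type and increasing. The NTK of a one-hidden-layer tanh or softplus network is smooth and increasing.*

The role of the linear margin is played by the *critical radius*
$$c^*=\tfrac12\min\{\angle(x_i,x_j):y_i\ne y_j\}.$$
For $c<c^*$, some polynomial separates the positive caps from the negative ones, and a ReLU-type space $\mathcal H$ contains all polynomials. For $c\ge c^*$, no function separates them.

**Assumption 1.** We have $0<c^*<\pi/2$, and exactly one pair attains the minimum defining $c^*$. We index it so that $y_1=1$ and $y_2=-1$.

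This holds with probability one if the inputs have a joint density. Linear separability is not required. Under Assumption 1 there are orthonormal vectors $x_0,\theta_*$ with
$$x_1=\cos(c^*)\,x_0+\sin(c^*)\,\theta_*,\qquad x_2=\cos(c^*)\,x_0-\sin(c^*)\,\theta_* .$$
The caps $B_1(c^*)$ and $B_2(c^*)$ touch at $x_0$. We write $h(x)=\langle\theta_*,x\rangle$.

The next proposition records what standard arguments give.

**Proposition 2.** *For every kernel, dataset and radius:*

*(a) $\|f^T\|^2\le C\tau$, and hence $\mathcal L(f^T)\ge\exp(-C\tau^{1/2})$.*

*(b) For the exponential loss, every run is stable if $8\eta\kappa(1)(2+\log T)\le1$.*

### 3.1 Lower Bound for ReLU Networks

Proposition 2(a) makes no use of the shape of the kernel. To improve it, we bound the value $f^T(x_1)$ directly.

**Weighted Energy Inequality.** For $v=K\mu$ and $p\in\mathcal H$, the Cauchy–Schwarz inequality gives $(\int p\,d\mu)^2\le\|p\|^2\int v\,d\mu$. Our main tool says that, for ReLU-type kernels, the last integral can be given a weight that vanishes at any chosen point.

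**Lemma 1.** *Let $k$ be ReLU-type. For every polynomial $p$ there is a constant $C_p$ such that, for every $z\in\mathbb S^d$ and every finite signed measure $\mu$, the potential $v=K\mu$ satisfies*
$$\Big(\int p\,d\mu\Big)^2\le C_p\Big(\int|x-z|\,|v(x)|\,d|\mu|(x)+v(z)^2\Big).$$

The lemma is false for smooth kernels. To see this, take $\mu=(\delta_x-\delta_{x'})/|x-x'|$ and let $x,x'$ approach $z$ symmetrically. The right side tends to zero, while the first moment of $\mu$ has norm one.

**Continuous-Time Dynamics.** Let $g_s$ be the gradient flow of the adversarial risk, so that $g_0=0$ and $-\dot g_s\in\partial\mathcal L_{\rm adv}(g_s)$ for almost every $s$. Write $m_i(s)=m_i(g_s)$ and $a_i(s)=a_i(g_s)$, and set
$$D(s)=\frac1n\sum_i a_i(s)\,\dot m_i(s)^2 .$$
Lemma 1 is useful when a potential is small on the support of its measure. We have no such control of $g_s$ at past adversarial examples. The velocity $\dot g_s$, however, involves only the current ones.

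**Lemma 2.** *For almost every $s$, there are probability measures $\pi_i$ on $B_i(c)$ such that*
$$\dot g_s=\frac1n\sum_i a_i(s)\,y_i\,K\pi_i,\qquad y_i\dot g_s(x)=\dot m_i(s)\quad\text{for all }x\in\operatorname{supp}\pi_i .$$
*Moreover, $\int_s^\infty D\le C/(1+s)$ for all $s\ge0$.*

The two closest caps separate quadratically from $x_0$. Together with Lemma 1, this gives $|\dot g_s(x_1)|\le CD(s)^{1/3}$. Integrating yields the next lemma.

**Lemma 3.** *Let $k$ be ReLU-type, let Assumption 1 hold, and let $c\le c^*$. Then $|g_\tau(x_1)|\le C\tau^{1/3}$. Also, $|\langle g_\tau,p\rangle|\le C_p\tau^{1/3}$ for every polynomial $p$.*

**Discrete-Time Dynamics.** The adversarial risk is nonsmooth, and the usual bound on the distance between GDAT and its flow has order $\sqrt{\eta\tau}$. For a constant stepsize this would overwhelm Lemma 3. We reduce it by showing that the adversarial examples of GDAT concentrate near $x_0$, where their updates nearly cancel.

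**Lemma 4.** *For every kernel, $\|f^T-g_\tau\|\le C\sqrt\eta\,\tau^{1/2}$. Under the conditions of Lemma 3,*
$$\|f^T-g_\tau\|\le C\sqrt\eta\,\tau^{1/3}.$$

Our main result follows.

**Theorem 1 (Limit on the Speed-up).** *Let $k$ be ReLU-type and let Assumption 1 hold. There is a constant $C$ such that, for every radius $c\in[0,c^*]$,*
$$\mathcal L(f^T)\ge\exp\big(-C(\eta T)^{1/3}\big).$$

Since $C$ does not depend on $c$, the radius may be tuned with full knowledge of $T$ and of the data. At a fixed stepsize, reaching a small clean risk $\epsilon$ therefore takes $\Omega(\log^3(1/\epsilon))$ iterations. For linear classifiers, the result of Li et al. (2019) needs only $\tilde O(\log^2(1/\epsilon))$.

### 3.2 Matching Speed-up and the Role of Smoothness

We now show that the exponent in Theorem 1 cannot be lowered.

**Assumption 2.** Assumption 1 holds, and $y_ih(x_i)>\sin c^*$ for all $i\ge3$.

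This says that the data are linearly separable, and that $x_1,x_2$ are the only support vectors of the linear SVM. For every $n\ge2$, such datasets form a nonempty open set.

Let $\iota x=x-2h(x)\theta_*$ be the reflection that exchanges $x_1$ and $x_2$. The next lemma bounds the robust margin near the critical radius.

**Lemma 5.** *Let Assumption 1 hold. For all small $\varepsilon>0$ there is a probability measure $\pi$ on $B_1(c^*-\varepsilon)$ such that*
$$\Big\|\int(k_\xi-k_{\iota\xi})\,d\pi(\xi)\Big\|^2\le\begin{cases}C\varepsilon^{3/2}&\text{if $k$ is ReLU-type and $d\ge3$,}\\ C\varepsilon^{2}&\text{if $k$ is smooth.}\end{cases}$$

Intuitively, the closest pair keeps a constant adversarial loss for a time of order $\varepsilon^{-3/2}$ in the first case and $\varepsilon^{-2}$ in the second. During that time, every clean margin grows at a rate of at least order $\varepsilon$. Matching this time to $\tau$ gives the following result.

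**Theorem 2 (Matching Speed-up).** *Let $k$ be increasing and let Assumption 2 hold. In each case below there are constants $\eta_1,\tau_1,C_1>0$ such that the claim holds whenever $\eta\le\eta_1$ and $\eta T\ge\tau_1$.*

*(a) If $k$ is ReLU-type, $d\ge3$ and $c=c^*-(\eta T)^{-2/3}$, then $\mathcal L(f^T)\le\exp\big(-C_1(\eta T)^{1/3}\big)$.*

*(b) If $k$ is smooth and $c=c^*-(\eta T)^{-1/2}$, then $\mathcal L(f^T)\le\exp\big(-C_1(\eta T)^{1/2}\big)$.*

Together with Theorem 1 and Proposition 2(a), this determines the best speed-up on these datasets:
$$\sup_{c\le c^*}\ \log\frac1{\mathcal L(f^T)}=\begin{cases}\Theta\big((\eta T)^{1/3}\big)&\text{for ReLU-type kernels with }d\ge3,\\ \Theta\big((\eta T)^{1/2}\big)&\text{for smooth kernels.}\end{cases}$$

**Finite Width.** Let $W_1,W_2,\dots$ be independent standard Gaussian vectors, and consider the network
$$\hat f(x)=\frac1{\sqrt{2N}}\sum_{r=1}^N\Big([\langle W_r^+,\bar x\rangle]_+-[\langle W_r^-,\bar x\rangle]_+\Big).$$
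Initialize $W_r^\pm=W_r$, and train these weights by GDAT with the logistic loss.

**Corollary 1.** *Fix $\eta$ and $T$, and take the hypotheses and constants of Theorems 1 and 2(a) for $\kappa=\omega\kappa_0(\omega)/2$. Almost surely, for all sufficiently large $N$, the respective conclusions hold for the trained network, with $2C$ and $C_1/2$ in place of $C$ and $C_1$. The lower bound holds simultaneously for all $c\in[0,c^*]$.*

## 4 Discussions

The acceleration found by Li et al. (2019) can occur in wide nonlinear networks, but its strength depends on the **activation function**. The ReLU kernel has a kink on the diagonal. This lowers the best possible exponent from $1/2$ to $1/3$, and depth does not restore it.

Several questions remain. (1) Theorem 1 concerns a **fixed radius** $c\le c^*$ and an exact inner maximization, as in the linear theory. It does not cover overlapping caps, radius schedules or approximate attacks. (2) The lower bound holds for **almost every dataset**, but we match it only under Assumption 2 and for $d\ge3$. Other datasets may admit less acceleration. (3) Our networks stay in the kernel regime. Whether **feature learning** can beat the exponent $1/3$ is open.

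## References

- Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland.
- Charles, Z., Rajput, S., Wright, S. and Papailiopoulos, D. (2019). Convergence and margin of adversarial training on separable data. arXiv:1905.09209.
- Chen, L. and Xu, S. (2021). Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*.
- Feng, Y. and Paudice, A. (2026). Adversarial training with large step sizes: Implicit bias, optimization, and sharpness. arXiv:2611.08457.
- Flajolet, P. and Sedgewick, R. (2009). *Analytic Combinatorics.* Cambridge University Press.
- Gao, R., Cai, T., Li, H., Wang, L., Hsieh, C.-J. and Lee, J. D. (2019). Convergence of adversarial training in overparametrized neural networks. arXiv:1906.07916.
- Jacot, A., Gabriel, F. and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.
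- Li, J. D. and Telgarsky, M. (2023). On achieving optimal adversarial test error. *ICLR*.
- Li, Y., Fang, E. X., Xu, H. and Zhao, T. (2019). Inductive bias of gradient descent based adversarial training on separable data. arXiv:1906.02931.
- Lyu, B. and Zhu, Z. (2022). Implicit bias of adversarial training for deep neural networks. *ICLR*.
- Madry, A., Makelov, A., Schmidt, L., Tsipras, D. and Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
- Mayboroda, S. and Maz'ya, V. (2014). Regularity of solutions to the polyharmonic equation in general domains. *Inventiones Mathematicae*. arXiv:1206.0081.
- Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S. and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *JMLR*.
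- Wang, G., Hu, Z., Gentile, C., Muthukumar, V. and Abernethy, J. (2023). Faster margin maximization rates for generic and adversarially robust optimization methods. arXiv:2305.17544.
- Zălinescu, C. (2002). *Convex Analysis in General Vector Spaces.* World Scientific.
- Zhang, Y., Plevrakis, O., Du, S. S., Li, X., Song, Z. and Arora, S. (2020). Over-parameterized adversarial training: An analysis overcoming the curse of dimensionality. *NeurIPS*.

## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The functions $\kappa_0$ and $\kappa_1$ have nonnegative Maclaurin coefficients summing to one, and $\kappa_0(0)=1/2$. By (1), $\Theta_H$ is a power series in $\omega$ with nonnegative summable coefficients, and its linear coefficient is at least $2^{-H}$. Hence the kernel is increasing. It is also analytic in the disc $|1+u|<2$, which contains the closed unit disc except for $u=1$.

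Near $u=1$, put $t=\sqrt{1-u}$. We claim that $\Sigma_l$ and $\Theta_l$ are analytic in $t$ at $t=0$, with
$$\Sigma_l=1-\tfrac12t^2+O(t^3),\qquad \Theta_l=l+1-\frac{l(l+1)}{2\pi}\,t+O(t^2).$$
This is clear for $l=0$. If it holds for $l-1$, then
$$\vartheta=\arccos\Sigma_{l-1}=2\arcsin\sqrt{(1-\Sigma_{l-1})/2}=t+O(t^2)$$
is analytic in $t$. Substituting into (1) gives the claim for $l$.

Thus $\Theta_H$ is analytic in $\{|u|<R\}\setminus[1,\infty)$ for some $R>1$. We use the following transfer theorem (Flajolet and Sedgewick, 2009, Theorem VI.3): a function that is analytic in such a domain, and is $O(|1-u|^{3/2})$ as $u\to1$, has Maclaurin coefficients $O(j^{-5/2})$. Apply it to $\Theta_H$ minus its terms of order $1$, $t$ and $t^2$. Since $-\sqrt{1-u}$ has coefficients $j^{-3/2}/(2\sqrt\pi)+O(j^{-5/2})$, we obtain the required asymptotics.

The series in $\omega$ is not a polynomial, so infinitely many of its coefficients are positive. Expanding the powers of $\omega=(1+u)/2$ shows that every $b_j$ is positive. The same proof applies to $\omega\kappa_0(\omega)/2=\frac12-\frac t{2\pi}+O(t^2)$.

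For an activation $\varphi$ with normalized Hermite coefficients $\hat\varphi_j$, the one-hidden-layer NTK is $\sum_j(1+j)\hat\varphi_j^2\omega^j$. With $Z$ standard Gaussian,
$$(\mathbb E\varphi'(Z))^2\le\kappa'(u)\le\tfrac12\mathbb E\varphi''(Z)^2+\mathbb E\varphi'(Z)^2 .$$
Both bounds are positive and finite for tanh and softplus. ∎

**Proof of Proposition 2.** (a) This is the perceptron argument. We have $a_i(f^t)\le\Lambda$, so $\|w^t\|^2\le\Lambda^2\kappa(1)$. Both losses satisfy $-m\ell'(m)\le1/e$. Hence
$$\|f^{t+1}\|^2=\|f^t\|^2+\frac{2\eta}n\sum_ia_i(f^t)m_i(f^t)+\eta^2\|w^t\|^2\le\|f^t\|^2+C\eta .$$
Both losses also satisfy $\ell(m)\ge\frac12e^{-|m|}$, so
$$\mathcal L(f)\ge\frac1{2n}e^{-|f(x_1)|}.\tag{2}$$
The claim follows from $|f(x)|\le\sqrt{\kappa(1)}\,\|f\|$ and $\tau\ge1$.

(b) We use the averaging argument of Shamir and Zhang (2013). Write $L_r=\mathcal L_{\rm adv}(f^r)$, so that $L_0=1$ and $\|w^r\|\le\sqrt{\kappa(1)}L_r$. Suppose that $L_r\le2$ for all $r<t$. Then $L_t\le2e^{2\eta\kappa(1)}\le4$, so $\|w^r\|^2\le16\kappa(1)$ for $r\le t$.

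Put $\chi=8\eta\kappa(1)$. For $s\le r\le t$, convexity gives
$$\|f^{r+1}-f^s\|^2\le\|f^r-f^s\|^2-2\eta(L_r-L_s)+2\eta\chi .$$
Summing over $r$ shows that the average $A_s$ of $L_s,\dots,L_t$ satisfies $A_s\le L_s+\chi$. For $s<t$ we have $(t-s)A_{s+1}=(t-s+1)A_s-L_s$, and so $A_{s+1}\le A_s+\chi/(t-s)$. Therefore $L_t=A_t\le1+\chi(2+\log t)\le2$. ∎

## B Proofs for Section 3.1

We will use the binomial expansion, with $u=\langle x,x'\rangle$,
$$|x-x'|=\sqrt{2-2u}=\sum_{j\ge1}\beta_j(1-u^j),\qquad 0<\beta_j=(2\pi)^{-1/2}j^{-3/2}+O(j^{-5/2}).$$
For a ReLU-type kernel, set $\alpha=A\sqrt{2\pi}$ and $e_j=b_j-\alpha\beta_j$. Then
$$k(x,x')=\text{const}-\alpha|x-x'|+\sum_{j\ge1}e_ju^j,\qquad e_j^2/b_j\le Cj^{-7/2}.\tag{3}$$
Since $b_j\le C\beta_j$ for $j\ge1$, we also have
$$\|k_x-k_{x'}\|^2\le C|x-x'|,\qquad \kappa'(u)\le C(1-u)^{-1/2}\quad(0\le u<1).\tag{4}$$

**Proof of Lemma 1.** Write $M_j\mu=\int x^{\otimes j}d\mu$, so that $\|K\mu\|^2=\sum_jb_j|M_j\mu|^2$. Let $r(x)=|x-z|$.

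*Step 1: a weighted identity.* Consider the kernel of Lévy's Brownian motion started at $z$,
$$G(x,x')=r(x)+r(x')-|x-x'|=\sum_{j\ge1}\beta_j\big\langle x^{\otimes j}-z^{\otimes j},\,x'^{\otimes j}-z^{\otimes j}\big\rangle .$$
Apply $a(a-b)=\frac12(a^2-b^2)+\frac12(a-b)^2$ with $a=r(x)+r(x')$ and $b=|x-x'|$. This gives
$$\big(r(x)+r(x')\big)G(x,x')=r(x)r(x')+\langle x-z,x'-z\rangle+\tfrac12G(x,x')^2 .\tag{5}$$
For a finite signed measure $\nu$, let $Q$ be the integral of (5) against $\nu\otimes\nu$. Define
$$V_0=\int(x-z)\,d\nu,\qquad V_i=\int(x^{\otimes i}-z^{\otimes i})\otimes(x-z)\,d\nu\quad(i\ge1).$$
When $G^2$ is expanded as a double series, each term integrates to a nonnegative number. Keeping only the terms with second index one, we get
$$Q\ge\Big(\int r\,d\nu\Big)^2+|V_0|^2+\frac{\beta_1}2\sum_{i\ge1}\beta_i|V_i|^2 .\tag{6}$$

*Step 2: $Q$ controls the moments.* Let $q=\nu(\mathbb S^d)$ and $\nu_0=\nu-q\delta_z$. The telescoping identity
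$$x^{\otimes j}-z^{\otimes j}=\sum_{i=0}^{j-1}x^{\otimes i}\otimes(x-z)\otimes z^{\otimes(j-1-i)}$$
gives $|M_j\nu_0|\le j|V_0|+\sum_{1\le i<j}|V_i|$. Hence $|M_j\nu_0|^2\le2j^2|V_0|^2+2j\sum_{1\le i<j}|V_i|^2$. Exchanging the order of summation and using (6), we obtain
$$\sum_{j\ge1}j^{-7/2}|M_j\nu_0|^2\le C|V_0|^2+C\sum_{i\ge1}i^{-3/2}|V_i|^2\le CQ.\tag{7}$$

*Step 3: splitting the measure.* For $\rho>0$ to be chosen, take
$$\nu=\frac{\rho}{\rho+r}\,\mu,\qquad \sigma=\frac r\rho\,\nu+q\delta_z .$$
Then $\mu=\sigma+\nu_0$. The measure $\nu_0$ has total mass zero, and $G$ vanishes when either argument is $z$. Substituting $-|x-x'|=G(x,x')-r(x)-r(x')$ into (3) therefore gives
$$\langle K\sigma,K\nu_0\rangle=\frac{\alpha}{2\rho}Q-\alpha\,\sigma(\mathbb S^d)\int r\,d\nu+\sum_{j\ge1}e_j\langle M_j\sigma,M_j\nu_0\rangle .$$
Since $b_0\,\sigma(\mathbb S^d)^2\le\|K\sigma\|^2$, (6) bounds the second term in absolute value by $C\|K\sigma\|\sqrt Q$. The third term obeys the same bound, by Cauchy–Schwarz, (3) and (7). These constants do not depend on $\rho$, $z$ or $\mu$.

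Put $Y^2=\|K\sigma\|^2+Q$. We can now fix $\rho$, depending only on the kernel, so small that
$$\int v\,d\sigma=\|K\sigma\|^2+\langle K\sigma,K\nu_0\rangle\ge\|K\sigma\|^2+\frac\alpha{2\rho}Q-C\|K\sigma\|\sqrt Q\ge\tfrac12Y^2 .$$

*Step 4: conclusion.* We have $q=\sigma(\mathbb S^d)-\rho^{-1}\int r\,d\nu$, so $|q|\le CY$. Thus
$$\tfrac12Y^2\le\int\frac r{\rho+r}\,v\,d\mu+q\,v(z)\le\frac1\rho\int r|v|\,d|\mu|+CY|v(z)| .$$
It follows that $Y^2\le C\big(\int r|v|\,d|\mu|+v(z)^2\big)$. Finally, (7) and $b_j>0$ give $|M_j\mu|\le|M_j\sigma|+|M_j\nu_0|\le C_jY$ for each $j\ge0$. The integral of a polynomial is a linear function of finitely many of these moments. ∎

The remaining proofs use two standard facts from convex analysis.

First, the subdifferential of a maximum of convex functions, jointly continuous and indexed by a compact set, is the closed convex hull of the active subdifferentials (Zălinescu, 2002, Theorem 2.4.18). Together with the sum rule, this gives
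$$-\partial\mathcal L_{\rm adv}(f)=\Big\{\frac1n\sum_ia_i(f)\,y_i\,K\pi_i\ :\ \pi_i\text{ a probability measure on }\arg\min_{B_i(c)}y_if\Big\}.\tag{8}$$
For $w$ in this set and any $f'\in\mathcal H$, we have $\langle w,f-f'\rangle\le\frac1n\sum_ia_i(f)(m_i(f)-m_i(f'))$. Adding the same inequality for $w'\in-\partial\mathcal L_{\rm adv}(f')$ yields
$$\langle w-w',f-f'\rangle\le\frac1n\sum_i\big(a_i(f)-a_i(f')\big)\big(m_i(f)-m_i(f')\big)\le0 .\tag{9}$$

Second, a continuous convex function $F$ on a Hilbert space has a unique Lipschitz gradient flow $g_s$ from each initial point. Its speed is nonincreasing, and is at most the norm of any subgradient at the initial point. Moreover, $\frac d{ds}F(g_s)=-\|\dot g_s\|^2$ almost everywhere (Brézis, 1973, Theorems 3.1 and 3.2). Since $\mathcal L_{\rm adv}(0)\le1$, our flow satisfies
$$\ell(m_i(s))\le n\ell(0),\qquad\int_0^\infty\|\dot g_s\|^2ds\le1,\qquad\|\dot g_s\|^2\le\min\{\kappa(1),1/s\}.\tag{10}$$

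**Proof of Lemma 2.** The curve $g_s$ and the functions $m_i(s)$ are Lipschitz. Fix a time $s>0$ at which all of them are differentiable and the flow equation holds, and take $\pi_i$ from (8). For $x\in\operatorname{supp}\pi_i$, the function $s'\mapsto y_ig_{s'}(x)-m_i(s')$ is nonnegative and vanishes at $s'=s$. Its derivative there is zero, which proves the first claim.

For $t>0$, apply (9) to $g_{s'+t}$ and $g_{s'}$. Its left side is $\frac12\frac{d}{ds'}\|g_{s'+t}-g_{s'}\|^2$. Integrating over $s'\ge s$ and using (10) gives
$$\int_s^\infty\frac1n\sum_i\big(a_i(s')-a_i(s'+t)\big)\big(m_i(s'+t)-m_i(s')\big)\,ds'\le\frac12\|g_{s+t}-g_s\|^2\le\frac{Ct^2}{1+s}.$$
The integrand is nonnegative. Divide by $t^2$ and let $t\to0$. Fatou's lemma gives
$$\int_s^\infty\frac1n\sum_i\ell''(m_i)\,\dot m_i^2\le\frac C{1+s}.$$
For the exponential loss, $\ell''(m_i)=a_i$. For the logistic loss, $\ell''(m_i)=e^{-\ell(m_i)}a_i\ge2^{-n}a_i$ by (10). This proves the second claim. ∎

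The geometry of the caps enters through the following lemma.

**Lemma 6.** *Under Assumption 1, there is a polynomial $\phi$ such that $y_i\phi(x)\ge|x-x_0|^2$ for all $i$ and all $x\in B_i(c^*)$.*

*Proof.* For $i=1,2$, the condition $\langle x,x_i\rangle\ge\cos c^*$ is equivalent to
$$y_ih(x)\ge\cot(c^*)\,(1-\langle x,x_0\rangle)=\tfrac12\cot(c^*)\,|x-x_0|^2 .$$
Let $U_\pm$ be the union of the caps $B_i(c^*)$ with label $\pm1$, and let $\psi(x)=\operatorname{dist}(x,U_-)-\operatorname{dist}(x,U_+)$. Then $y_i\psi\ge0$ on $B_i(c^*)$.

For $i\ge3$, this cap is disjoint from all caps of the opposite label, and in particular does not contain $x_0$. So $y_i\psi$ and $|x-x_0|$ are bounded away from zero on it. Consequently, for large $R$,
$$y_i\big(4\tan(c^*)\,h(x)+|x-x_0|^2R\psi(x)\big)\ge2|x-x_0|^2\quad\text{on }B_i(c^*),\text{ for every }i.$$
To obtain $\phi$, replace $R\psi$ by a polynomial within uniform distance one of it. ∎

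**Proof of Lemma 3.** Fix a time $s$ as in Lemma 2, and set
$$\mu=\frac1n\sum_ia_iy_i\pi_i,\qquad\bar\mu=\frac1n\sum_ia_i\pi_i,\qquad v=K\mu=\dot g_s,\qquad\lambda=D(s)^{1/3}.$$
Then $|\mu|\le\bar\mu$ and $\int v^2d\bar\mu=\lambda^3$. By Lemma 6,
$$P:=\int|x-x_0|^2d\bar\mu\le\int\phi\,d\mu .$$
We claim that, for every polynomial $p$,
$$P\le C\lambda,\qquad\Big|\int p\,d\mu\Big|\le C_p\lambda.\tag{11}$$

Let $I=\{i:a_i>\lambda\}$. If $I$ is empty, then $\bar\mu$ has mass at most $\lambda$, and (11) is immediate. Otherwise, let $z$ be a point of $\bigcup_{i\in I}\operatorname{supp}\pi_i$ nearest to $x_0$. It lies in $\operatorname{supp}\pi_j$ for some $j\in I$, so
$$v(z)^2=\dot m_j^2\le n\lambda^3/a_j\le n\lambda^2 .$$
On the supports indexed by $I$ we have $|x-z|\le2|x-x_0|$. The other indices carry total mass at most $\lambda$. Hence $\int|x-z|^2d\bar\mu\le4(P+\lambda)$. Lemma 1 and the Cauchy–Schwarz inequality now give
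$$\Big(\int p\,d\mu\Big)^2\le C_p\Big(\lambda^{3/2}\sqrt{P+\lambda}+\lambda^2\Big).$$
Take $p=\phi$. If $P\ge\lambda$, we get $P^2\le C\lambda^{3/2}P^{1/2}$. So $P\le C\lambda$ in either case, and substituting this back proves (11).

The function $\kappa$ is bounded on $[-1,1]$ and analytic near $\langle x_1,x_0\rangle=\cos c^*\in(0,1)$. Thus $|k(x_1,x)-p_1(x)|\le C|x-x_0|^2$ on $\mathbb S^d$ for some affine function $p_1$. By (11),
$$|\dot g_s(x_1)|=\Big|\int k(x_1,x)\,d\mu(x)\Big|\le CD(s)^{1/3},\qquad|\langle\dot g_s,p\rangle|\le C_pD(s)^{1/3}.$$
On $[2^j-1,2^{j+1}-1]$, Hölder's inequality and Lemma 2 bound the integral of $D^{1/3}$ by $2^{2j/3}(C2^{-j})^{1/3}$. Summing over $2^j\le1+\tau$ gives $\int_0^\tau D^{1/3}\le C\tau^{1/3}$. ∎

**Proof of Lemma 4.** For $s\in[\eta t,\eta(t+1)]$, define
$$\bar f_s=f^t+(s-\eta t)w^t,\qquad\Delta_s^2=\frac1n\sum_i\big(a_i(f^t)-a_i(s)\big)^2 .$$
The function $\ell'$ is $\Lambda$-Lipschitz on an interval containing all the margins $m_i(f^t)$ and $m_i(s)$. For the exponential loss, this follows from stability and (10). Hence (9) gives $\langle w^t-\dot g_s,f^t-g_s\rangle\le-\Delta_s^2/\Lambda$. For almost every $s$, it follows that
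$$\frac12\frac d{ds}\|\bar f_s-g_s\|^2\le-\frac{\Delta_s^2}\Lambda+\eta\big(2\|w^t\|^2+\|\dot g_s\|^2\big).\tag{12}$$
Integrating, with $\|w^t\|\le C$ and (10), proves the first claim.

For the second claim, write
$$w^t=q_t\,k_{x_0}+\frac1n\sum_ia_i(f^t)\,y_i\,(k_{\xi_i^t}-k_{x_0}),\qquad q_t=\frac1n\sum_ia_i(f^t)\,y_i .$$
The constant function $\mathbf 1$ lies in $\mathcal H$, and $\langle\dot g_s,\mathbf 1\rangle=\frac1n\sum_ia_i(s)y_i$. Therefore $|q_t|\le\Delta_s+C\|\dot g_s\|$. By (4) and Cauchy–Schwarz,
$$\|w^t\|^2\le3\kappa(1)\Delta_s^2+C\|\dot g_s\|^2+\frac Cn\sum_ia_i(f^t)\,|\xi_i^t-x_0| .$$
Since $6\eta\kappa(1)\le1/\Lambda$, the negative term in (12) absorbs the term in $\Delta_s^2$. Let $E=\|f^T-g_\tau\|$. Integrating (12) gives
$$E^2\le C\eta\,(1+J),\qquad J=\frac\eta n\sum_{t<T}\sum_ia_i(f^t)\,|\xi_i^t-x_0| .$$

We bound $J$ in terms of $E$. By Cauchy–Schwarz, Lemma 6 and Lemma 3,
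$$J^2\le\Lambda\tau\cdot\frac\eta n\sum_{t<T}\sum_ia_i(f^t)\,y_i\,\phi(\xi_i^t)=\Lambda\tau\,\langle f^T,\phi\rangle\le C\tau\,(\tau^{1/3}+E).$$
Since $\tau\ge1$, the ratio $Z=E/\tau^{1/3}$ satisfies $Z^2\le C\eta(1+\sqrt{1+Z})$. The stepsize is bounded by a constant, so $Z\le C$. Substituting this back gives $Z^2\le C\eta$. ∎

**Proof of Theorem 1.** By Lemmas 3 and 4,
$$|f^T(x_1)|\le|g_\tau(x_1)|+\sqrt{\kappa(1)}\,\|f^T-g_\tau\|\le C\tau^{1/3}.$$
Now apply (2) and $\tau\ge1$. ∎

## C Proofs for Section 3.2

**Proof of Lemma 5.** Since $\langle\xi,\iota\xi'\rangle=\langle\xi,\xi'\rangle-2h(\xi)h(\xi')$, the squared norm equals
$$2\iint\Big[\kappa(\langle\xi,\xi'\rangle)-\kappa\big(\langle\xi,\xi'\rangle-2h(\xi)h(\xi')\big)\Big]d\pi(\xi)\,d\pi(\xi').\tag{13}$$
For a smooth kernel, take the point mass at $\cos(\varepsilon)x_0+\sin(\varepsilon)\theta_*$, and use that $\kappa'$ is bounded.

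For a ReLU-type kernel, let $\varepsilon\le c^*/4$. Draw $\zeta$ uniformly from
$$\{\zeta\in\mathbb S^d:\ h(\zeta)=0,\ \langle\zeta,x_0\rangle\ge1-\varepsilon\sin(c^*/2)\},$$
and let $\pi$ be the law of $\xi=\cos(2\varepsilon)\zeta+\sin(2\varepsilon)\theta_*$. Then $\xi\in B_1(c^*-\varepsilon)$, because
$$\langle\xi,x_1\rangle\ge\cos(c^*-2\varepsilon)-\varepsilon\sin(c^*/2)\ge\cos(c^*-\varepsilon).$$
For small $\varepsilon$, both arguments of $\kappa$ in (13) are nonnegative. By (4), the integrand is at most $C\varepsilon^2/|\xi-\xi'|$.

The measure $\pi$ is uniform on a $(d-1)$-dimensional cap of radius $\Theta(\sqrt\varepsilon)$. Hence two independent samples satisfy $\mathbb P(|\xi-\xi'|\le t)\le C(t/\sqrt\varepsilon)^{d-1}$. Since $d-1\ge2$, this implies $\mathbb E|\xi-\xi'|^{-1}\le C\varepsilon^{-1/2}$. ∎

**Proof of Theorem 2.** Let $\varepsilon=c^*-c$. Then $\varepsilon\tau=\tau^{1/3}$ in case (a), and $\varepsilon\tau=\tau^{1/2}$ in case (b). In both cases the bound in Lemma 5 is $C/\tau$, and Lemma 4 gives
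$$\|f^T-g_\tau\|\le C\sqrt\eta\,\varepsilon\tau.\tag{14}$$
Also $h\in\mathcal H$, since $b_1=\kappa'(0)>0$. By Assumption 2, there is $h_0>0$ such that $y_ih\ge h_0$ on $B_i(c^*)$ for all $i\ge3$.

*Step 1: an auxiliary flow.* Split $\mathcal L_{\rm adv}=F+F_{\rm rest}$, where $F=\frac1n(\ell(m_1)+\ell(m_2))$. Let $\tilde g_s$ be the gradient flow of $F$ started at $Rh$, where $R=(\log\tau)/h_0$. The isometry $f\mapsto-f\circ\iota$ preserves both $F$ and $Rh$. By uniqueness, $\tilde g_s\circ\iota=-\tilde g_s$. In particular, the two samples have a common robust margin $m(s)$ and a common weight $a(s)$.

We have $\frac d{ds}\|\tilde g_s\|^2=\frac4na(s)m(s)\le1$, so $\|\tilde g_s\|^2\le C\tau$ for $s\le\tau$. With $\pi$ from Lemma 5,
$$2m(s)\le\int\big(\tilde g_s(\xi)-\tilde g_s(\iota\xi)\big)d\pi(\xi)\le C\tau^{-1/2}\|\tilde g_s\|\le C .$$
Hence $a(s)\ge1/C$ throughout $[0,\tau]$.

*Step 2: growth of the margins.* By (8) applied to $F$, and by symmetry, for almost every $s$ there is a probability measure $\pi_s$ on $B_1(c)$ with
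$$\dot{\tilde g}_s(x)=\frac{a(s)}n\int\Big[\kappa(\langle x,\xi\rangle)-\kappa\big(\langle x,\xi\rangle-2h(x)h(\xi)\big)\Big]d\pi_s(\xi).$$
On $B_1(c)$ we have $h(\xi)\ge\sin\varepsilon$. Since the kernel is increasing, $\dot{\tilde g}_s(x)\ge\varepsilon h(x)/C$ whenever $h(x)\ge0$ and $s\le\tau$. Integrating and using symmetry, we get, for $y=\pm1$ and $s\le\tau$,
$$y\,\tilde g_s(x)\ge(R+\varepsilon s/C)\,y\,h(x)\qquad\text{whenever }y\,h(x)\ge0.\tag{15}$$
In particular, $m_i(\tilde g_s)\ge\log\tau$ for $i\ge3$. Since $\ell(m)\le e^{-m}$, this gives $F_{\rm rest}(\tilde g_s)\le1/\tau$.

*Step 3: comparison.* Monotonicity of $\partial F$ and convexity of $F_{\rm rest}$ give
$$\frac12\frac d{ds}\|g_s-\tilde g_s\|^2\le F_{\rm rest}(\tilde g_s)-F_{\rm rest}(g_s)\le\frac1\tau .$$
Hence $\|g_\tau-\tilde g_\tau\|^2\le R^2\|h\|^2+2$. Combine this with (14), (15) and $y_ih(x_i)\ge\sin c^*$. For every $i$ we obtain
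$$y_if^T(x_i)\ge\frac{\varepsilon\tau}C-C(1+\log\tau)-C\sqrt\eta\,\varepsilon\tau .$$
For small $\eta$ and large $\tau$, the right side is at least $C_1\varepsilon\tau$. The theorem follows from $\ell(m)\le e^{-m}$. ∎

**Proof of Corollary 1.** In one step each weight vector moves by at most $\eta/\sqrt{2N}$, so each neuron changes the output by at most $\eta/(2N)$. Call $r$ *unsettled at $x$* if $|\langle W_r,\bar x\rangle|\le\tau/\sqrt{2N}$. If $r$ is not unsettled at $x$, its two neurons keep their activation at $x$ throughout training.

Slabs and intersections of two halfspaces form VC classes. By the uniform law of large numbers, the following hold almost surely, uniformly in $x$ and $x'$. The fraction of indices unsettled at $x$ tends to zero, and
$$\frac1N\sum_{r\le N}\mathbb 1\{\langle W_r,\bar x\rangle>0,\ \langle W_r,\bar x'\rangle>0\}\,\langle\bar x,\bar x'\rangle\to k(x,x').$$
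Consider any run of the network, with adversarial examples $\hat\xi_i^t$ and weights $\hat a_i^t\in[0,1]$. In each step, the indices unsettled at $x$ or at some $\hat\xi_i^t$ contribute $o(1)$. Therefore
$$\hat f^{t+1}(x)-\hat f^t(x)=\frac\eta n\sum_i\hat a_i^t\,y_i\,k(\hat\xi_i^t,x)+o(1),\tag{16}$$
uniformly over $x$, the radius and the run.

Suppose that one of the claimed bounds fails for infinitely many $N$. Pass to a subsequence of failing runs along which the radius, all $\hat\xi_i^t$ and all $\hat a_i^t$ converge. By (16) and $\hat f^0=0$, each $\hat f^t$ converges uniformly to a function $f^t\in\mathcal H$.

The caps depend continuously on the radius in the Hausdorff distance. So the limit of $\hat\xi_i^t$ minimizes $y_if^t$ on the limiting cap, and $\hat a_i^t\to a_i(f^t)$. Thus $(f^t)_{t\le T}$ is a run of Algorithm 1. Since $\mathcal L(\hat f^T)\to\mathcal L(f^T)$, this contradicts Theorem 1 or Theorem 2(a). ∎
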